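# B-spline wavelets on piecewise equispaced knots: Riesz bases of every order and the asymptotic threshold for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the non-equispaced Cohen-Daubechies-Feauveau wavelets of order $m$ with $p$ vanishing moments are stable, for large even $m+p$. The knots form a fixed grid on the real line, with finitely many changes of spacing, refined by midpoints. Let $h>1$ be the smallest ratio of two adjacent unequal gaps.

The first result is that the $2N$-point Deslauriers-Dubuc scheme on such a grid has Hölder exponent $\frac{h+1}{2}\log_2N-\log_2a_h+o(1)$, with an explicit constant $a_h$. The second is that, for every order $m$, sufficiently many vanishing moments give a Riesz basis, and hence bounded variance propagation. As $m\to\infty$, the number needed is asymptotic to $2(a_h2^{m-1/2})^{2/(h+1)}$, whereas it is linear in $m$ on equispaced knots. The third result shows that a small mesh ratio cannot replace the hypothesis on the grid. There are grids with mesh ratio arbitrarily close to one on which all but finitely many of these wavelet systems are unstable.

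**Keywords:** B-spline; wavelet; Cohen-Daubechies-Feauveau; non-equispaced; variance propagation; semi-regular subdivision

**AMS classification:** 42C40; 65T60; 41A15; 65D05

## 1 Introduction

The spline wavelets of Cohen, Daubechies and Feauveau (1992) have closed form expressions and sparse transforms in both directions. On equispaced knots they come with a stability theorem. For every spline order $m$, they form a Riesz basis once the number $p$ of vanishing moments exceeds a linear function of $m$.

The algebraic part of this construction carries over to arbitrary knots. Dahmen and Micchelli (1993) proved that sparse spline decompositions exist. Bittner and Brachtendorf (2015) gave fast algorithms for the non-equispaced Cohen-Daubechies-Feauveau wavelets, and left their Riesz stability open. Jansen (2016) factored the transform into lifting steps. He also showed that it can inflate the variance of a smoother, and introduced the multiscale variance propagation to measure this effect. Stable local bases on irregular meshes are known for other spaces, such as continuous finite elements (Stevenson, 2003). The question addressed here is whether vanishing moments still buy stability for B-splines of every order, and how many are needed.

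By commutation (Daubechies, Guskov and Sweldens, 2001), this is a question about the smoothness of the interpolating subdivision of Deslauriers and Dubuc (1989) with $2N=m+p$ points. On midpoint-refined grids, the four-point scheme is $C^1$ (Warren, 1995) and retains its equispaced Hölder exponent (Daubechies, Guskov and Sweldens, 1999). For more points, Viscardi (2019) treats convergence, and Charina et al. (2020) give a numerical method for estimating the exponent of an individual scheme. These results do not show that the smoothness tends to infinity with $N$, which is what stability at every order requires.

This paper finds the smoothness up to an error $o(1)$, for changes of spacing of any size. It tends to infinity, but logarithmically. The stability theorem therefore survives, at an exponential cost in vanishing moments.

Section 2 reviews the wavelets and the subdivision scheme. Section 3 states the main contribution, an asymptotic formula for the eigenvalue that governs a change of spacing, and derives its consequences. Section 4 proves the formula. The difficulty is that the subdivision matrix has exponentially large entries, even on its diagonal, while the eigenvalue is polynomially small. Section 5 shows that a small perturbation of the knots can destroy this cancellation. Elementary inequalities are collected in the Appendix.

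## 2 B-spline wavelets and interpolating subdivision

### 2.1 Multilevel grids

A multilevel grid consists of increasing sequences $(x_{j,k})_{k\in\mathbb Z}$, $j\ge0$, with $x_{j+1,2k}=x_{j,k}$. Its *mesh ratio* is the supremum of the numbers $2^j(x_{j,k+1}-x_{j,k})$ divided by their infimum. All grids in this paper have finite mesh ratio.

**Definition 1** (piecewise equispaced grid). A *break point* is a knot at level 0 whose two adjacent gaps differ. Its *ratio* is the longer gap divided by the shorter. A grid is *piecewise equispaced* if all new knots are midpoints and the set of break points is finite and non-empty.

Any finite non-equispaced set of knots can be extended to the level 0 of such a grid. In statistical terms, the design density is piecewise constant.

### 2.2 The subdivision scheme

Fix $N$. For odd $l$, let $I_l=\{k:|k-l/2|<N\}$. The $2N$-point scheme keeps the values at level $j$. It assigns to $x_{j+1,l}$ the value of the polynomial of degree less than $2N$ that interpolates at $x_{j,k}$, $k\in I_l$.

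A *limit function* is a continuous function that takes all the values generated from data at some starting level. The *Hölder exponent* $s_N$ is the supremum of the $s$ for which all data, at every starting level, have a limit function in $C^s_{\rm loc}$.

We use one known fact. On equispaced knots, the limit functions belong to $C^{\lfloor0.4N\rfloor}$ for all large $N$. Indeed, the cardinal limit function is the autocorrelation of the Daubechies scaling function, whose Fourier transform decays with exponent $(1-\frac12\log_23+o(1))N$ (Daubechies, 1992, Section 7.1).

On a self-similar grid $x_{j,k}=2^{-j}x_k$, one step maps the values with indices $|k|\le2N-1$ to the values with the same indices at the next level. Let $S$ be the matrix of this map, as in Warren (1995). The samples of polynomials of degree less than $2N$ form an invariant subspace, with eigenvalues $2^{-i}$, $0\le i<2N$. Write $\overline S$ for the map induced on the quotient.

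### 2.3 The wavelets and their variance propagation

Let $m,p\ge1$ with $m+p=2N$. The scaling function $\varphi_{j,k}$ is the B-spline of order $m$ with knots $x_{j,k},\dots,x_{j,k+m}$. The wavelet $\psi_{j,k}$ is a multiple of the $p$th derivative of the B-spline of order $2N$ with knots $x_{j+1,2k+1}$ and $x_{j,i}$, $i\in I_{2k+1}$ (Bittner and Brachtendorf, 2015). In the lifting scheme of Jansen (2016), this corresponds to a centred final update with $p$ entries per column, all spent on vanishing moments.

Each wavelet has exactly one new knot. Hence each $\varphi_{j+1,l}$ is a finite combination of the $\varphi_{j,k}$ and the $\psi_{j,k}$. The *wavelet system* consists of all $\varphi_{0,k}$ and all $\psi_{j,k}$, normalised in $L_2(\mathbb R)$.

Let $r_{j,k}(f)$ be the difference between $f(x_{j+1,2k+1})$ and the value that the scheme assigns to this knot from the samples of $f$ at level $j$. It is a multiple of a divided difference of order $2N$. B-splines are the Peano kernels of divided differences, so integration by parts gives
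$$
\langle\psi_{j,k},f^{(m)}\rangle=r_{j,k}(f),\qquad
\langle\varphi_{j,k},f^{(m)}\rangle=c_{j,k}\,f[x_{j,k},\dots,x_{j,k+m}],\tag{1}
$$
with $c_{j,k}\ne0$ and a suitable scaling of $\psi_{j,k}$.

Let $Q_L$ be the projection that discards the wavelets at levels $j\ge L$. The *variance propagation* $\kappa_2(L,J)$ of Jansen (2016) is the $\ell_2$ operator norm of $Q_L$, acting on B-spline coefficients at level $J$. By stability of the B-spline basis (de Boor, 2001), it is comparable to the $L_2$ norm of $Q_L$ on the splines of level $J$. We call it *bounded* if $\sup_{L\le J}\kappa_2(L,J)<\infty$. A Riesz basis has bounded variance propagation.

**Lemma 1** (commutation). *If the variance propagation is bounded, then all data have a limit function in the Sobolev space $H^m_{\rm loc}$.*

**Proof.** The projection $Q_L$ extends to a bounded operator on $L_2$. By locality, we may take the data at level $L$ to be samples of some $f_0\in C_c^\infty$. Let $f^{(m)}=Q_L^*f_0^{(m)}$, with $f=f_0$ at $m$ consecutive knots of level $L$. By (1), $f=f_0$ at all knots of level $L$, and $r_{j,k}(f)=0$ for $j\ge L$. Thus $f$ is the limit function. ∎

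## 3 Stability on piecewise equispaced knots

### 3.1 Main contribution: the eigenvalue at a break point

At fine levels, a neighbourhood of a break point of ratio $h$ is an affine image of the self-similar grid
$$
x_k=k\quad(k\ge0),\qquad x_k=hk\quad(k<0).\tag{2}
$$
Let $\rho_N(h)$ be the spectral radius of $\overline S$ on this grid, and put
$$
a_h=\frac{(h^2-1)\,\Gamma(1+h)}{4\sqrt\pi\,\Gamma(1+h/2)}.
$$

**Theorem 1** (dominant eigenvalue). *For every fixed $h>1$, as $N\to\infty$,*
$$
\rho_N(h)=(1+o(1))\,a_hN^{-(h+1)/2}.
$$
*For large $N$, only one eigenvalue of $\overline S$ has this modulus, and it is simple and negative.*

The proof is given in Section 4. For the rest of this section, fix a piecewise equispaced grid and let $h$ be the *smallest* ratio of its break points. Let $\rho_N$ be the largest of the spectral radii at the break points. By Theorem 1, $\rho_N\sim a_hN^{-(h+1)/2}$.

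### 3.2 Smoothness of the limit functions

**Theorem 2** (Hölder exponent). *For all large $N$, all data have a limit function, and*
$$
s_N=-\log_2\rho_N=\frac{h+1}{2}\log_2N-\log_2a_h+o(1).
$$
*The limit functions belong to $H^{s+1/2}_{\rm loc}$ for every $s<s_N$.*

**Proof.** Take $N$ so large that $\rho_N<1$ and $q=\lfloor0.4N\rfloor>1-\log_2\rho_N$. On a compact set without break points, the scheme is equispaced after finitely many steps. So the limit $f$ exists there and is $C^q$.

Place a break point at $0$, and let $\rho_N<\sigma<1$. At every sufficiently fine level $j\ge j_0$, the $4N-1$ central values are within $O(\sigma^j)$ of the samples of a polynomial $P_j$ of degree less than $2N$. These values determine $f$ between the two neighbours of $0$.

Choose a smooth cut-off $\chi$, equal to one near $0$, such that $\chi_j=\chi(2^j\cdot)$ is supported between these neighbours. Then
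$$
f\chi_{j_0}=P_{j_0}\chi_{j_0}+\sum_{j\ge j_0}\Big[(f-P_j)(\chi_j-\chi_{j+1})+(P_{j+1}-P_j)\chi_{j+1}\Big].
$$
By polynomial reproduction and self-similarity, the $j$th term is $u_j(2^j\cdot)$, where the $u_j$ have a common compact support and $\|u_j\|_{C^q}=O(\sigma^j)$. The series converges in $C^s$ and in $H^{s+1/2}$ whenever $s>0$ and $2^s\sigma<1$.

Conversely, suppose that all limit functions are $C^s$, with $s<2N$. Taylor's formula at a break point gives $\overline S^{\,j}u=O(2^{-js})$ for every vector $u$. Hence $\rho_N\le2^{-s}$. ∎

### 3.3 Riesz bases and vanishing moments

**Theorem 3** (stability criterion). *There is an $N_0$, depending on the grid, such that for $m+p=2N\ge2N_0$ the following are equivalent:*

1. *the wavelet system is a Riesz basis of $L_2(\mathbb R)$;*
2. *the variance propagation is bounded;*
3. *$2^{m-1/2}\rho_N<1$.*

**Proof.** We have seen that 1 implies 2.

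Assume 2. By Lemma 1, each limit function $f$ is in $H^m_{\rm loc}$. On an interval $\Delta$ of length $C2^{-j}$ around a break point, $f$ differs from a polynomial of degree less than $m$ by at most
$$
C'2^{-j(m-1/2)}\|f^{(m)}\|_{L_2(\Delta)}=o(2^{-j(m-1/2)}).
$$
Thus $(2^{m-1/2}\overline S)^j\to0$, which gives 3.

Assume 3. By Theorem 2, the limit functions are in $H^{m+\tau}_{\rm loc}$ for some $0<\tau<\frac12$. Let $\widetilde\psi_{j,k}$ be the $m$th derivative of the limit function whose data at level $j+1$ are one at $x_{j+1,2k+1}$ and zero elsewhere. Let $\widetilde\varphi_{0,k}$ be the $m$th derivative of a limit function whose data at level 0 have $m$th divided differences $1/c_{0,k}$ at position $k$ and zero elsewhere. These functions have compact support. By (1), they are biorthogonal to the $\varphi_{0,k}$ and $\psi_{j,k}$.

There are only finitely many local knot configurations, up to translation and dyadic dilation. Therefore $2^{j(m-1/2)}\psi_{j,k}$ and $2^{-j(m-1/2)}\widetilde\psi_{j,k}$ have the form $2^{j/2}u(2^j(x-x_{j,k}))$. Here $u$ ranges over a finite set of compactly supported $H^\tau$ functions with integral zero.

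Such families satisfy Bessel's inequality, by a standard argument. For separated points $y_k$,
$$
\sum_k|\langle f,u(\cdot-y_k)\rangle|^2\le C\min\big(\|f\|_{H^{-\tau}}^2,\|f'\|_2^2\big).
$$
After dilation, the part $f_i$ of $f$ with frequencies of size $2^i$ has level $j$ coefficients of norm at most $C2^{-\tau|i-j|}\|f_i\|_2$. Young's inequality sums these bounds.

Two biorthogonal Bessel families are Riesz sequences. The span of the wavelet system contains all B-splines at all levels, so it is dense. ∎

**Corollary 1** (number of vanishing moments). *Let $m+p$ be even. For every order $m$, the wavelet system is a Riesz basis for all sufficiently large $p$. Moreover, put*
$$
p_m=2\big(a_h2^{m-1/2}\big)^{2/(h+1)}.
$$
*For every $\tau>0$ and all large $m$, the system is a Riesz basis if $p\ge(1+\tau)p_m$, and has unbounded variance propagation if $p\le(1-\tau)p_m$.*

**Proof.** Combine Theorems 1 and 3, noting that $N\ge m/2$ and $m=o(p_m)$. ∎

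For example, $a_3=16/\pi$, so $h=3$ gives $s_N=2\log_2N-\log_2(16/\pi)+o(1)$.

## 4 The spectrum of the subdivision matrix

This section proves Theorem 1. The data on the finely spaced side of the break point are represented by a holomorphic function, on which $S$ acts almost exactly as a dilation. The remainder, on the coarse side, evolves by a matrix that is almost of rank one.

We work on the grid (2), with
$$
\alpha=1/h,\qquad\beta=1-\alpha,\qquad\nu=N+\tfrac12.
$$
Constants $C$ are independent of $N$. We write $x_\pm=\max(\pm x,0)$.

### 4.1 Stencils with a complex centre

Define
$$
G(w)=\frac{w}{\Gamma(1+\alpha w)\Gamma(1-w)},\qquad
\omega_t(w)=G(w)\,\Gamma(\nu-t+\alpha w)\,\Gamma(\nu+t-w),
$$
$$
\ell_k(t,z)=\frac{\omega_t(z)}{z-x_k}\operatorname*{Res}_{w=x_k}\frac1{\omega_t(w)}.
$$
For every complex $t$, the only singularities of $1/\omega_t$ are simple poles at knots.

For odd $l$ with $|l|<2N$, the function $\omega_{l/2}$ is a polynomial with zeros $x_k$, $k\in I_l$. Hence
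$$
S_{l,k}=\ell_k(l/2,x_l/2).
$$
This also holds for even $l$, where both sides are the indicator of $k=l/2$. With $z=x_l/2$, the centre is $t=z$ on the positive side and $t=\alpha z$ on the negative side.

Let $F$ be holomorphic in a region $\Omega$ and continuous up to its boundary, which avoids $z$ and the knots. The residue theorem gives Hermite's formula
$$
\sum_{x_k\in\Omega}\ell_k(t,z)F(x_k)=\mathbf 1_{z\in\Omega}F(z)-\frac1{2\pi i}\oint_{\partial\Omega}\frac{\omega_t(z)}{\omega_t(w)}\frac{F(w)}{w-z}\,dw.\tag{3}
$$

Let $\Lambda(u)=\operatorname{Re}(u\log u-u)$, with the principal logarithm. This function is continuous on $\mathbb C$ and odd on $\mathbb R$. Put
$$
\Phi(t,u)=\Lambda(1-t+\alpha u)+\Lambda(1+t-u)-\Lambda(\alpha u)-\Lambda(-u)+2,
$$
$$
g(z)=\Phi(z,z)=\Phi(\alpha z,z)=\Lambda(1-\beta z)-\Lambda(\alpha z)-\Lambda(-z)+1.
$$

For $|u|=O(N)$, Stirling's formula and the reflection formula give $|1/\Gamma(u)|\le N^Ce^{-\Lambda(u)}$. They also give $|\Gamma(u)|\le N^Ce^{\Lambda(u)}$ at a fixed positive distance from the poles. Consequently, for bounded $z,w$ with $\operatorname{Re}z\le1$, and for $t\in\{z,\alpha z\}$,
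$$
\left|\frac{\omega_{Nt}(Nz)}{\omega_{Nt}(Nw)}\right|\le N^Ce^{N(g(z)-\Phi(t,w))},\qquad
|\ell_k(Nt,Nz)|\le N^Ce^{N(g(z)-\Phi(t,x_k/N))}.\tag{4}
$$
In the first bound, $Nw$ stays at a fixed positive distance from the knots. The second follows by Cauchy's estimates on small circles. Changing an argument of $\Phi$ by $O(1/N)$ only changes $C$.

### 4.2 The choice of weights

Define
$$
Y(x)=\frac{\sqrt5}4\,\beta\sqrt{x_+(1-x)},\qquad T(\theta)=-2\log\cos\frac\theta2,
$$
$$
v(y)=\int_0^y\big[\log(1+\beta s)+\alpha\log(\alpha s)-\log s\big]\,ds.
$$

**Lemma 2** (elementary inequalities).

(a) *The function $g(x+iy)$ increases with $|y|$ at a rate of at least $\alpha\pi$. For $0\le x\le1$, $g(x\pm iY(x))\ge0$.*

(b) *For $x,x'\in[0,1]$ and $0\le\theta<\pi$,*
$$
\theta\big(Y(x')+(1+\alpha)Y(x)\big)-(1-\beta x)T(\theta)\le\beta\big(\tfrac12x'+\tfrac{23}{26}x\big).
$$

(c) *The function $v$ is strictly increasing, and $g(-y)\le v(y)$. Both $g(-y)$ and $v(y)$ are asymptotic to $\beta y\log(1/y)$ as $y\downarrow0$. For $0\le y'\le h$ and $0\le y\le h+y'$,*
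$$
g(-y')-\Phi(-\alpha y',-y)\le v(y')-v(y).
$$

(d) *For $-\frac12\le\operatorname{Re}t\le1$, $|\operatorname{Im}t|\le0.3$ and $0\le y\le h$,*
$$
\Phi(t,-y)\ge v(y)-\tfrac32(\operatorname{Im}t)^2-C(\operatorname{Re}t)_-.
$$

**Proof.** See the Appendix. ∎

The constants in (b) satisfy $\frac12+\frac{23}{26}=\frac{18}{13}<\log4$. Put
$$
\eta=\tfrac13\big(\log4-\tfrac{18}{13}\big),\qquad\mu=\tfrac12+\eta.
$$
Take $\delta>0$ such that $h/\delta$ is a large even integer, and let $\varepsilon=g(-\delta)$. The symbol $o(\varepsilon)$ refers to $\delta\to0$. In particular, $\delta+\varepsilon^2=o(\varepsilon)$. For small $\delta$, $g(-y)$ increases from $0$ to $\varepsilon$ on $[0,\delta]$.

Define a region and a weight by
$$
U=\{z=x+iy:-\delta\le x\le1,\ |y|\le Y(x)+h\varepsilon\},\qquad
A(z)=\beta\mu x_++\tfrac54\max(g(z),\varepsilon).
$$
The set $U/2$ lies in the interior of $U$.

**Lemma 3** (properties of the weight). *For small $\delta$,*
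$$
A(0)\le A(z/2)\le A(z)\qquad(z\in U),\tag{5}
$$
$$
\Phi(t,2z)\ge A(z)-\beta\mu(\operatorname{Re}t)_++\varepsilon/2\qquad(z\in\partial U,\ t\in U\cup[-1,0]),\tag{6}
$$
$$
\Phi(t,-y)\ge v(y)-\beta\mu(\operatorname{Re}t)_+-o(\varepsilon)\qquad(t\in U,\ 0\le y\le h).\tag{7}
$$

**Proof.** Differentiation gives
$$
\frac{\partial}{\partial r}\frac{g(rz)}r=-\frac{\log|1-\beta rz|}{r^2}.
$$
On $U$ we have $|1-z|\le1+o(\varepsilon)$. By convexity, the same bound holds for $|1-\beta rz|$ when $0\le r\le1$. Hence $g(z/2)\le\frac12g(z)+o(\varepsilon)\le\max(g(z),\varepsilon)$, which proves (5).

For (6), use Cauchy's beta integral (DLMF, 5.12.5):
$$
\frac{\Gamma(P+Q-1)}{\Gamma(P)\Gamma(Q)}=\frac1{2\pi}\int_{-\pi}^\pi\Big(2\cos\frac\theta2\Big)^{P+Q-2}e^{i\theta(P-Q)/2}\,d\theta,\qquad\operatorname{Re}(P+Q)>1.
$$
Take $P=1+N(1-t+2\alpha z)$ and $Q=1+N(1+t-2z)$, and let $N\to\infty$. Stirling's formula, together with continuity for arguments on the negative axis, gives
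$$
\Phi(t,2z)\ge2g(z)+\beta x\log4-\sup_{0\le\theta<\pi}\big[\theta Z-(1-\beta x)T(\theta)\big],
$$
where $Z=|\operatorname{Im}t|+(1+\alpha)|y|$.

Put $x'=(\operatorname{Re}t)_+$, so that $Z\le Y(x')+(1+\alpha)Y(x)+3h\varepsilon$. Since $T(\theta)\ge\theta^2/4$, only
$$
\theta\le4hZ\le C(\sqrt{x_+}+\sqrt{x'}+\varepsilon)
$$
matters in the supremum. For these $\theta$, $3h\varepsilon\theta\le\beta\eta(x_++x')+C\varepsilon^2$. Lemma 2(b) now yields
$$
\Phi(t,2z)\ge2g(z)+\beta(\mu+\eta)x_+-\beta\mu x'-o(\varepsilon).
$$
On the part of $\partial U$ with $x<1$, Lemma 2(a) gives $g\ge\varepsilon$, and (6) follows. On the part with $x=1$, it gives $g\ge0$, and the term $\beta\eta$ supplies the margin.

Finally, (7) follows from Lemma 2(d), because $Y<0.28$ and $\frac32\cdot\frac5{16}<\mu$. ∎

On the coarse side we use
$$
B(y)=\tfrac12\big(v(y)+v(y/2)\big),\qquad E(y)=\tfrac12\big(v(y)-v(y/2)\big).
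$$
The function $E$ is positive on $(0,2h]$, and $E(y)\sim\frac\beta4y\log(1/y)$ at $0$. Also, $B(2\delta)=\frac32\varepsilon+o(\varepsilon)$. From now on, $\delta$ is fixed and sufficiently small.

### 4.3 Decoupling the two sides

Let $M=2N-\frac12$ and $\Omega=MU$. The knots in $\Omega$ are $0,\dots,2N-1$ and some $x_k$ with $-N<k<0$. Because $h/\delta$ is even, $\partial\Omega$ stays at a fixed positive distance from all knots and from all points $x_l/2$, $l<0$.

Consider pairs $(F,b)$. Here $F$ is continuous on $\Omega$ and holomorphic inside, and $b=(b_k)_{-2N<k<0}$. They form a Banach space under the maximum of the norms
$$
\|F\|=\max_{z\in U}|F(Mz)|e^{-NA(z)},\qquad\|b\|=\max_k|b_k|e^{-NB(|x_k|/N)}.
$$
A pair defines data by
$$
\mathcal R(F,b)_k=\mathbf 1_{x_k\in\Omega}F(x_k)+\mathbf 1_{k<0}\,b_k.
$$
In the other direction, data $f$ define a pair $\mathcal Xf=(F^\sharp,b^\sharp)$ by
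$$
F^\sharp(2z)=\sum_{-N<k<2N}\ell_k(z,z)f_k,\qquad b^\sharp_l=(Sf)_l-\mathbf 1_{x_l\in\Omega}F^\sharp(x_l).
$$
For $l\ge0$ we have $F^\sharp(l)=(Sf)_l$, so $\mathcal R\mathcal X=S$. Therefore $\mathcal X\mathcal R$ and $S$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

Let $(\mathcal DF)(w)=F(w/2)$. Let $K$ be the block of $\mathcal X\mathcal R$ that maps $b$ to $b^\sharp$:
$$
K_{l,k}=\ell_k(\alpha z,z)-\mathbf 1_{x_l\in\Omega}\mathbf 1_{k>-N}\,\ell_k(z,z),\qquad z=x_l/2.
$$

**Proposition 1** (decoupling). *$\|\mathcal X\mathcal R-\mathcal D\oplus K\|\le N^Ce^{-\varepsilon N/5}$.*

**Proof.** We estimate the three remaining blocks by (4). Lengths of contours and numbers of terms are absorbed in $N^C$. It is therefore enough to bound the coefficient of $N$ in each exponent.

*From $F$ to $F^\sharp$.* By (3), this block is $\mathcal D$ plus a contour integral. For a target $Mz'$, $z'\in U$, and a source $Mz$, $z\in\partial U$, the exponent is
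$$
g(z')-\Phi(z',2z)+A(z)-A(z').
$$
By (6), this is at most $-\varepsilon/2$.

*From $b$ to $F^\sharp$.* For a source $x_k=-Ny$, with $y\le h$, the exponent is
$$
g(z')-\Phi(z',-y)+B(y)-A(z').
$$
By (7) and $B\le v$, this is at most $-\varepsilon/4+o(\varepsilon)$.

*From $F$ to $b^\sharp$.* Write $x_l=-2Ny'$, and apply (3) to each term of $b^\sharp_l$. By (6), the contour integrals have exponent at most
$$
g(-y')-\varepsilon/2-B(2y')\le-\varepsilon/2,
$$
since $g(-y')\le v(y')\le B(2y')$. If $x_l\in\Omega$, the two terms $F(x_l/2)$ cancel. If $x_l\notin\Omega$ but $x_l/2\in\Omega$, one such term remains. As $A=\frac54\varepsilon$ on $[-\delta,0]$, its exponent is at most $\frac54\varepsilon-B(2\delta)=-\varepsilon/4+o(\varepsilon)$. ∎

**Proposition 2** (the coarse side). *Let $\lambda_N=-a_hN^{-(h+1)/2}$, and let $\Pi$ be the projection onto the coordinate $k=-1$. Then $\|K-\lambda_N\Pi\|=o(|\lambda_N|)$.*

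**Proof.** Write $x_l=-2Ny'$ and $x_k=-Ny$. The weighted entries are
$$
\widehat K_{l,k}=K_{l,k}\,e^{N(B(y)-B(2y'))}.
$$
The first term of $K_{l,k}$ vanishes unless $y\le h+y'$. By (4) and Lemma 2(c), its weighted exponent is at most $-E(y)-E(2y')$.

The second term occurs only for $y'\le\delta$ and $y\le h$. By Lemma 2(c,d), its exponent is at most $-E(y)-E(2y')+Cy'$. Here $Cy'\le\frac12E(2y')$, because $\delta$ is small. Thus
$$
|\widehat K_{l,k}|\le N^C\exp\big(-\tfrac N2[E(h|l|/N)+E(h|k|/N)]\big).
$$
For a fixed $k_0$ and large $N$, we have $NE(h|k|/N)\ge\frac15(h-1)k_0\log N$ whenever $|k|\ge k_0$. So we can fix $k_0$ such that the entries with $\max(|l|,|k|)\ge k_0$ have total modulus $o(|\lambda_N|)$.

Now fix $l$ and $k$, and let $N\to\infty$. For even $l$, $K_{l,k}=0$. For odd $l$, put $z=x_l/2$ and $w=x_k$. The expansion
$$
\log\frac{\Gamma(\nu+u)}{\Gamma(\nu)}=u\log\nu+\frac{u(u-1)}{2\nu}+O(\nu^{-2})
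$$
gives, for fixed $t$,
$$
\ell_k(t,z)=\frac{G(z)\,\nu^{-\beta(z-w)}}{G'(w)(z-w)}\left(1+\frac{a(z,w)-(1+\alpha)t(z-w)}\nu+O(\nu^{-2})\right),
$$
where $a(z,w)$ does not depend on $t$. Subtracting the value at $t=z$ from the value at $t=\alpha z$,
$$
K_{l,k}\sim(1-\alpha^2)\frac{zG(z)}{G'(w)}N^{-1-\beta(z-w)}.\tag{8}
$$
Since $e^{NB(h|k|/N)}\asymp N^{3(h-1)|k|/4}$, it follows that
$$
\widehat K_{l,k}=O\big(N^{-1-(h-1)(|l|+|k|)/4}\big).
$$
This is $o(|\lambda_N|)$ unless $l=k=-1$. In that case,
$$
G(-h/2)=-\frac{h}{2\sqrt\pi\,\Gamma(1+h/2)},\qquad G'(-h)=-\frac1{\Gamma(1+h)},
$$
and (8) reads $K_{-1,-1}\sim\lambda_N$. ∎

### 4.4 Proof of Theorem 1

The operators are far from normal, so we need a bound on the resolvent of $\mathcal D$.

Let $\Pi_iF$ be the term of degree $i$ in the Taylor series of $F$ at $0$. We have $A(z)\le A(0)+|z|$ near $0$, while $A\ge A(0)$ and $|z|\le2$ on $U$. Cauchy's estimate on $|z|=1/N$ therefore gives $\|\Pi_i\|\le e(2N)^i$. Consequently,
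$$
\mathcal D^j=\sum_{i<r}2^{-ij}\Pi_i+R_j,\qquad\|R_j\|\le C(8N)^r2^{-rj}.
$$
For $2^j\ge4N$, this is the bound on the Taylor remainder. For smaller $j$, it follows from $\|\mathcal D\|\le1$, which is (5). Hence, for $|\zeta|\ge2^{1-r}$,
$$
(\zeta-\mathcal D)^{-1}=\sum_{i<r}\frac{\Pi_i}{\zeta-2^{-i}}+\sum_{j\ge0}\zeta^{-j-1}R_j.\tag{9}
$$

Consider two circles. The first has centre $0$ and a radius of the form $\frac34\,2^{-i}$, lying between $|\lambda_N|/4$ and $|\lambda_N|/2$. The second has centre $\lambda_N<0$ and radius $\tau|\lambda_N|$, for a fixed $0<\tau<\frac12$. Both stay at a distance of at least $|\lambda_N|/12$ from the numbers $2^{-i}$.

By (9) with $r=O(\log N)$, and by Proposition 2, the resolvent of $\mathcal D\oplus K$ on these circles has norm at most $\exp(C\log^2N)$. By Proposition 1, no operator on the segment from $\mathcal D\oplus K$ to $\mathcal X\mathcal R$ has spectrum on either circle when $N$ is large. So the ranks of the associated spectral projections are constant along this segment.

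Outside the first circle, $S$ therefore has exactly one more eigenvalue than there are numbers $2^{-i}$, $i\ge0$. These numbers are already accounted for by the polynomials. Exactly one eigenvalue lies inside the second circle. It is thus the only eigenvalue of $\overline S$ outside the first circle. It is real, because $S$ is real. As $\tau$ is arbitrary, the theorem follows. ∎

## 5 Instability on nearly equispaced knots

The proof above relies on the exact arithmetic structure of the knots. The next result shows that Corollary 1 fails if one only assumes a small mesh ratio.

**Theorem 4** (divergence). *For every $\gamma>1$, there are a multilevel grid of mesh ratio at most $\gamma$ and an $N_1$ with the following property. For every $N\ge N_1$, the $2N$-point scheme generates unbounded values from some finitely supported data. On this grid, every wavelet system with $m+p=2N\ge2N_1$ has unbounded variance propagation, and so is not a Riesz basis.*

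**Proof.** Fix $h\in(1,\gamma)$ and start from the grid (2).

*A large diagonal entry.* For $l<0$, (4) and Lemma 2(c) give $|S_{l,l}|\le N^C$. For odd $l=2z>0$, the duplication formula gives
$$
|S_{l,l}|=\frac{4^{-\beta z}}{\pi z}\,\frac{\Gamma(\frac12+\alpha z)\,\Gamma(\nu)\,\Gamma(\nu-\beta z)}{\Gamma(\frac12+z)\,\Gamma(\nu-z)\,\Gamma(\nu+(2\alpha-1)z)}=e^{N\Theta(z/N)+O(\log N)}.
$$
Here $\Theta$ is continuous on $[0,1]$, $\Theta(u)\sim\beta u\log(1/u)$ at $0$, and $\Theta(1)=-\log4$. So the largest modulus $W$ of a diagonal entry grows exponentially in $N$. It is attained at an odd $l$ for which $l/N$ stays in a compact subset of $(0,2)$. Put $k=l+2$.

*The perturbation.* Let $\Xi_0(u)=u$ for $u\ge0$, and $\Xi_0(u)=hu$ for $u<0$. Set
$$
\Xi_s(u)=\Xi_0(u)+s\sum_{i\in\mathbb Z}2^i\Big(1-\frac{2N}k|2^{-i}u-k|\Big)_+.
$$
The summands have disjoint supports, and $\Xi_s(2u)=2\Xi_s(u)$. There is an $s_0\in(0,\frac12)$, independent of $N$, such that all slopes of $\Xi_s$ lie in $[h/\gamma,h]$ for $|s|\le s_0$.

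The grid $\Xi_s(2^{-j}n)$ is self-similar. Among the knots with $|n|<2N$, only those with $n=2^ik$, $i\ge0$, have moved, to $2^i(k+s)$. Let $S(s)$ be its matrix, regarded as a rational function of $s$. For odd $n$,
$$
S_{n,n}(s)=\prod_{i\in I_n\setminus\{n\}}\frac{x_n/2-x_i}{x_n-x_i}.\tag{10}
$$

*Bounds on the trace.* Let $n\ne k$, and suppose that the moved indices in $I_n$ are $k,2k,\dots,2^rk$. Their factors telescope:
$$
S_{n,n}(s)=S_{n,n}(0)\,\frac{x_n-k}{x_n-k-s}\cdot\frac{x_n-2^{r+1}(k+s)}{x_n-2^{r+1}k}.\tag{11}
$$
For $n=k$, the ratio $S_{k,k}(s)/S_{k,k}(0)$ is a product over the unmoved knots of the factors
$$
\Big(1+\frac s{k-2x_i}\Big)\Big/\Big(1+\frac s{k-x_i}\Big).
$$
It follows that $|\operatorname{tr}S(s)|\le N^CW$ on $|s|=\frac52$, and that
$$
\Upsilon(s)=(s^2-1)(s^2-4)\operatorname{tr}S(s)
$$
is holomorphic inside this circle.

Only $S_{l,l}$ and $S_{k,k}$ have a pole at $s=-2$. By (11), the residue of the first has modulus at least $W$ for large $N$. The stencils $I_l$ and $I_k$ both contain $l$ and $k$. They differ only in $a=\min I_l<0$ and $b=\max I_k>k$. As $s\to-2$, (10) gives
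$$
\frac{S_{k,k}(s)}{S_{l,l}(s)}\longrightarrow-\frac{x_b-l/2}{x_b-l}\cdot\frac{l-x_a}{l/2-x_a}\le-1-\frac l{4N}.
$$
The two residues therefore do not cancel, and $|\Upsilon(-2)|\ge W/C$.

Apply the two-constants theorem in the disc $|s|<\frac52$ slit along $[-s_0,s_0]$. For some $\vartheta>0$ independent of $N$,
$$
W/C\le\Big(\max_{[-s_0,s_0]}|\Upsilon|\Big)^\vartheta(N^CW)^{1-\vartheta}.
$$
So some $s=s(N)\in[-s_0,s_0]$ satisfies $|\operatorname{tr}S(s)|\ge N^{-C'}W$. For large $N$, this exceeds the dimension $4N-1$, and $S(s)$ has spectral radius greater than one.

*One grid for all $N$.* Choose integers $u_N$ such that the intervals $[u_N-2N,u_N+2N]$ are disjoint. Let $\Xi'$ equal $\Xi_{s(N)}'(\cdot-u_N)$ on the $N$th interval, and one elsewhere. The grid $\Xi(2^{-j}n)$ has mesh ratio at most $\gamma$. Around $\Xi(u_N)$, the $2N$-point scheme acts by $S(s(N))$ at every level. This proves the first assertion, and Lemma 1 gives the second. ∎

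## 6 Conclusion and outlook

On every piecewise equispaced grid, the Cohen-Daubechies-Feauveau construction yields Riesz bases of every spline order. For large $m+p$, the Riesz property is equivalent to bounded variance propagation, and both are decided by one eigenvalue. The threshold in the number of vanishing moments is exponential in the order, and it is set by the mildest change of spacing. On some nearly equispaced grids, no number of vanishing moments is sufficient at high orders. These results support the recommendation of Jansen (2016) to design the final update for variance directly.

The asymptotic results concern a fixed grid on the real line. They do not provide a numerical value of $N_0$, and they do not cover boundary wavelets. Uniformity in $h$ remains open. It would be needed for initial grids with infinitely many different ratios.

## Appendix: proof of Lemma 2

We use $\partial_a\Lambda(a+ib)=\log|a+ib|$ and $\partial_b\Lambda(a+ib)=-\arg(a+ib)$. Put $c=\sqrt5/4$ and $\sigma=\sqrt{x(1-x)}$.

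**Part (a).** The function $g$ is even in $y$. For $z=x+iy$ with $y>0$,
$$
\partial_yg=\pi-\beta\,[\arg z-\arg(1-\beta z)].
$$
The bracket is the sum of two angles of the triangle with vertices $0$, $1/\beta$ and $z$. Hence $\partial_yg\ge\alpha\pi$. For $0<x<1$, the bracket increases with both $\beta$ and $y$.

Write $g_\beta$ for $g$, and let $H(x)=-x\log x-(1-x)\log(1-x)$. On $[0,1]$, $g_\beta(x)=xH(\beta)-H(\beta x)$. This is concave in $\beta$ and vanishes at $\beta=0$, so $g_\beta(x)\ge\beta g_1(x)$. Integrating the derivative in $y$ then gives
$$
g_\beta(x+i\beta y)\ge\beta g_1(x+iy).
$$
It remains to show that $g_1(x+ic\sigma)\ge0$. This amounts to enclosing in an ellipse the classical Runge region for equispaced interpolation.

For $z=x+ic\sigma$,
$$
g_1(z)=x\log|z|+(1-x)\log|1-z|+c\sigma\Big(\frac\pi2+\arctan\frac{11\sigma}{16c}\Big).
$$
Here $|z|^2=x(1-\frac{11}{16}(1-x))$, and symmetrically for $|1-z|^2$. Expand the logarithms, and use $x^n+(1-x)^n\le1$ for $n\ge1$. This shows that the first two terms add up to at least
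$$
-\tfrac12H(x)-\tfrac12\sigma^2\big(\tfrac{11}{16}+\log\tfrac{16}5\big).
$$
The inequality $-\log x\le(1-x)/\sqrt x$ gives $H(x)\le\sqrt2\,\sigma$. Therefore
$$
\frac{g_1(z)}\sigma\ge c\Big(\frac\pi2+\arctan\frac{11\sigma}{16c}\Big)-\frac1{\sqrt2}-\frac\sigma2\Big(\frac{11}{16}+\log\frac{16}5\Big).
$$
The right side is concave in $\sigma\in[0,\frac12]$. At $\sigma=0$ it exceeds $0.878-0.708$. At $\sigma=\frac12$ it exceeds $1.186-0.708-0.463$. Both numbers are positive.

**Part (b).** We may assume $\theta>0$. Put $q=\theta^2/4$. By the product formula for the cosine, the coefficients of $T=q+q^2/6+\cdots$ are
$$
\frac2n\sum_{j\ge1}\big((j-\tfrac12)\pi\big)^{-2n},\qquad n\ge1.
$$
They form a log-convex sequence, so the $n$th is at least $6^{1-n}$. Hence $1/T\le1/q-1/6$.

Let $u>0$ solve $u(u+\frac12)=c^2q$. Then $u<\frac23$, because $5\pi^2/64<7/9$. Put $P=T-u$ and $Q=\frac{23}{26}-u>0$. We claim that
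$$
PQ\ge c^2q,\qquad T(P+Q)\ge2c^2q.\tag{12}
$$

The first inequality is equivalent to $u/T\le\frac{13}{18}Q$. By the bound on $1/T$, it follows from
$$
\frac5{16u+8}+\frac59u\le\frac{23}{36}.
$$
The left side is convex. It equals $\frac58$ at $u=0$ and $\frac{965}{1512}$ at $u=\frac23$, while $\frac{23}{36}=\frac{966}{1512}$.

The second inequality follows from $T\ge q$ and
$$
P+Q\ge\tfrac{16}5u^2-\tfrac25u+\tfrac{23}{26}\ge\tfrac58=2c^2.
$$

Put $r=\alpha/\beta$. Then $(1+\alpha)^2\le1+2r$, and (12) gives
$$
(P+rT)(Q+rT)\ge(1+\alpha)^2c^2q.
$$
The inequality between the arithmetic and geometric means now yields
$$
c\theta\sqrt{x'(1-x')}\le u(1-x')+(u+\tfrac12)x'=u+\tfrac12x',
$$
$$
(1+\alpha)c\theta\sigma\le(P+rT)(1-x)+(Q+rT)x=(1/\beta-x)T-u+\tfrac{23}{26}x.
$$
Add these two inequalities and multiply by $\beta$.

**Part (c).** We have $v'(s)=\log[(\beta+1/s)(\alpha s)^\alpha]$. By the weighted inequality between the means, this is non-negative, with equality only at $s=h$. Also,
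$$
\frac d{ds}g(-s)=v'(s)-\alpha\log(1+\beta s).
$$
The first assertions follow.

Next,
$$
\frac\partial{\partial s}\Phi(-a,-s)=\log(1-a+s)-\alpha\log(1+a-\alpha s)+\alpha\log(\alpha s)-\log s.
$$
This decreases in $a$, and equals $v'(s)$ at $a=\alpha s$. For $a=\alpha y'$, it is therefore at most $v'(s)$ when $s<y'$, and at least $v'(s)$ when $y'<s<h+y'$. Integration from $y$ to $y'$ gives the last assertion.

**Part (d).** For $a>0$, $\Lambda(a+ib)\ge\Lambda(a)-b^2/(2a)$. Hence
$$
\Lambda(1+t+y)\ge\Lambda(1+y)-\tfrac12(\operatorname{Im}t)^2-C(\operatorname{Re}t)_-.
$$

We also have $\Lambda(a+ib)\ge-1-b^2$ for $a\ge-1$ and $|b|\le0.3$. For $a\ge\frac12$, this follows from the first inequality and $\Lambda(a)\ge-1$. It extends to $0\le a\le\frac12$, where $\Lambda(a+ib)$ decreases in $a$. For $-1\le a\le0$, we have $\Lambda(a+ib)\ge\Lambda(a)-\pi|b|\ge-1$.

Apply this to $1-t-\alpha y$. It remains to note that
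$$
1+\Lambda(1+y)+\Lambda(\alpha y)-\Lambda(y)=\int_0^y\big[\log(1+s)+\alpha\log(\alpha s)-\log s\big]\,ds\ge v(y).\qquad∎
$$

## References

K. Bittner and H. G. Brachtendorf (2015). Fast algorithms for adaptive free-knot spline approximation using non-uniform biorthogonal spline wavelets. *SIAM J. Sci. Comput.* 37. arXiv:1604.07228.

C. de Boor (2001). *A Practical Guide to Splines*, revised edition. Springer.

M. Charina, C. Conti, L. Romani, J. Stöckler and A. Viscardi (2020). Optimal Hölder-Zygmund exponent of semi-regular refinable functions. *J. Approx. Theory* 251. arXiv:1807.10909.

A. Cohen, I. Daubechies and J.-C. Feauveau (1992). Biorthogonal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* 45, 485–560.

W. Dahmen and C. A. Micchelli (1993). Banded matrices with banded inverses II: locally finite decomposition of spline spaces. *Constr. Approx.* 9, 263–281.

I. Daubechies (1992). *Ten Lectures on Wavelets*. SIAM.

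I. Daubechies, I. Guskov and W. Sweldens (1999). Regularity of irregular subdivision. *Constr. Approx.* 15, 381–426.

I. Daubechies, I. Guskov and W. Sweldens (2001). Commutation for irregular subdivision. *Constr. Approx.* 17, 479–514.

G. Deslauriers and S. Dubuc (1989). Symmetric iterative interpolation processes. *Constr. Approx.* 5, 49–68.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 5.

M. Jansen (2016). Non-equispaced B-spline wavelets. *Int. J. Wavelets Multiresolut. Inf. Process.* 14(6). arXiv:1502.01533.

R. Stevenson (2003). Locally supported, piecewise polynomial biorthogonal wavelets on nonuniform meshes. *Constr. Approx.* 19, 477–508.

A. Viscardi (2019). Semi-regular Dubuc-Deslauriers wavelet tight frames. *J. Comput. Appl. Math.* 349. arXiv:1807.10094.

J. Warren (1995). Binary subdivision schemes for functions over irregular knot sequences. In *Mathematical Methods for Curves and Surfaces (Ulvik, 1994)*. Vanderbilt University Press.
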